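# A Nearly Tight Lower Bound for Batch Size and Step Length Schedules in SGD with Bounded Variance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

On a dataset of $n$ points, the variance of a batch of size $\tau$ is proportional to $\frac1\tau-\frac1n$, and it vanishes for a full batch. Batch size strategies try to exploit this. Friedlander and Schmidt (2012) grow the batch until SGD becomes gradient descent, Gower et al. (2019) compute an optimal constant batch size, and Harshvardhan (2021) optimizes the batch size and step length at every iteration. Let $\mu$ be the strong convexity constant, $\kappa$ the condition number, $\bar h$ the variance of one sample and $\epsilon$ the target squared error. Until the batches are nearly full, the last two analyses need at least of order

$$N=\frac{\bar h}{\mu^2\epsilon}$$

gradient evaluations. We ask how far the best schedule can improve on this.

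Those analyses use only short steps. With the long steps of the silver schedule, gradient descent needs about $\kappa^\rho$ iterations, where $\rho=\log_{1+\sqrt2}2\approx0.786$ (Altschuler and Parrilo, 2025). Most of the progress comes from a small fraction of the steps. One could therefore hope to use full batches on those steps and small batches on the rest.

The lower bounds known to us do not exclude this. Nguyen et al. (2019), Grimmer and Shen (2026) and Bai and Zhou (2026) all charge each step for its own variance. The last of these determines the optimal order over all nonnegative step schedules on smooth convex objectives, at a fixed noise level. Such arguments stop applying once the budget reaches one pass, since noise-free steps then become affordable.

We show that mixing in exact gradients gains almost nothing. We consider the last iterate of SGD with predetermined positive step lengths and batch sizes. The objective is a finite sum with a smooth, strongly convex average and uniformly bounded gradient variance. Its components need not be convex, and the dimension is unrestricted. For every $\delta\in(0,1)$, once $\kappa$ and the required error reduction are large enough, every schedule needs at least

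$$\min\{(1-\delta)N,\ n\kappa^{\rho-\delta}\}$$

gradient evaluations in the worst case. Batch size one attains the first term, including its leading constant, when noise dominates. Full batches attain the exponent in the second term. Thus the one-pass bound persists for almost $\kappa^{0.786}$ passes. This is a limitation of SGD itself, since the method of Nesterov (1983) needs only about $\sqrt\kappa$ passes.

The reason is that a long exact step amplifies the noise of the steps before it. To prevent this, those steps must be exact too, and the requirement repeats at every smaller scale.

Several ingredients come from earlier work:

- Giving each noise draw its own coordinate is from Grimmer and Shen (2026).
- Chains of long steps, and turning the gradient along a circular arc, are ideas we recall from lower bounds for deterministic gradient descent (Ma and Chen, 2026; Ye and Liu, 2026).
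- The optimality of $\rho$ without noise is known (see Bai and Zhou, 2026), and we do not claim it as new.

The new ingredients are a weighted form of the silver bound (Lemma 7) and its consequence that few exact steps cannot shield the output from noise (Proposition 9).

Sections 2 and 3 give the setting and assumptions, and Section 4 states the results. Sections 5 to 8 prove the lower bound.

## 2 Problem Setting

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$ and each $f_i$ is continuously differentiable. The minimizer is $\mathbf x^\star$.

**Definition 1.** *A schedule is a fixed finite list $(\gamma_t,\tau_t)_{0\le t<k}$ of step lengths $\gamma_t>0$ and batch sizes $\tau_t\in\{1,\dots,n\}$. Its total complexity is $T=\sum_t\tau_t$.*

**Algorithm 1** Scheduled SGD

```
Initialize x_0
for t = 0 to k-1 do
    Draw a uniformly random subset S_t of [n] of size τ_t
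    x_{t+1} = x_t - (γ_t / τ_t) Σ_{i in S_t} ∇f_i(x_t)
end for
```

Neither sequence has to be monotone, and the steps may be arbitrarily long.

## 3 Assumptions

**Assumption 1.** *$f$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.*

**Assumption 2.** *For all $\mathbf x$, $\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\bar h$, where $\bar h>0$.*

Under these assumptions, a batch gradient has second moment at most

$$2L\big(f(\mathbf x)-f(\mathbf x^\star)\big)+2\Big(\frac1\tau-\frac1n\Big)\bar h .$$

An inequality of this form (Lemma 1 there) drives the analysis of Harshvardhan (2021). That paper derives it from convex components and independent sampling. We assume the variance bound directly and use batches of fixed size.

**Definition 2.** *$T^\star(\epsilon)$ is the least total complexity of a schedule that guarantees $\mathbb E\|\mathbf x_k-\mathbf x^\star\|^2\le\epsilon$ on every problem, in any dimension, satisfying Assumptions 1 and 2 and $\|\mathbf x_0-\mathbf x^\star\|^2\le r_0$. The schedule may depend on $n,\mu,L,\bar h,r_0,\epsilon$.*

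## 4 Optimal total complexity

The two extreme batch sizes give the following known upper bounds.

**Proposition 1.** *There is an absolute constant $C$ such that, for $r_0\ge2\epsilon$,*

$$T^\star(\epsilon)\le\min\Big\{N+\kappa\log\frac{r_0}\epsilon+3,\ \ Cn\kappa^\rho\log\frac{r_0}\epsilon\Big\}.$$

*Proof.* Under Assumption 1, gradient descent with the silver schedule reaches squared distance $\epsilon$ in $O(\kappa^\rho\log(r_0/\epsilon))$ steps (Altschuler and Parrilo, 2025). This gives the second bound.

With batch size one and $\gamma_t\le1/L$, the mean squared errors satisfy

$$r_{t+1}\le(1-\mu\gamma_t)^2r_t+\gamma_t^2\bar h .$$

After $\lceil\kappa\log(r_0/\epsilon)\rceil$ steps of length $1/L$, the error is at most $\epsilon(1+N/\kappa)$. Next use the lengths $1/(\mu u)$ for $u=\kappa,\kappa+1,\dots,U$, where $U=\kappa+\lceil N\rceil$. Each such step gives $u^2r_{t+1}\le(u-1)^2r_t+N\epsilon$. By telescoping, the final error is at most $\epsilon(\kappa^2+UN)/U^2\le\epsilon$. □

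**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Let $\kappa\ge C_\delta$ and $r_0\ge C_\delta\epsilon$. For every schedule with*

$$T<\min\{(1-\delta)N,\ n\kappa^{\rho-\delta}\},\tag{1}$$

*there is a problem satisfying Assumptions 1 and 2, with $\|\mathbf x_0-\mathbf x^\star\|^2=r_0$, on which $\|\mathbf x_k-\mathbf x^\star\|^2>\epsilon$ for every realization of the batches.*

Comparing the two bounds gives the following.

**Corollary 3.** *Let $\kappa\to\infty$ and $r_0/\epsilon\to\infty$.*

- *If $\kappa\log(r_0/\epsilon)=o(N)$ and $N\le n\kappa^{\rho-\delta}$ for a fixed $\delta>0$, then $T^\star(\epsilon)=(1+o(1))N$.*
- *If $N\ge\kappa$, then $T^\star(\epsilon)$ equals $\min\{N,n\kappa^\rho\}$ up to a factor $\kappa^{o(1)}\log(r_0/\epsilon)$.*

## 5 Amplification by long steps

From now on, fix a schedule and $\eta\in(0,\frac1{22})$, and set

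$$\theta=1-3\eta,\qquad a=\theta\rho,\qquad B=1+\eta^{-1-2/\eta}.$$

Both $\theta$ and $a$ lie in $(\frac12,1)$. Rescaling the functions and the steps leaves $\kappa$ and $N$ unchanged, so we take $L=3$ and $\mu=3/\kappa$. We assume that $\kappa$ is large enough that $\mu B\le\eta$.

For $0\le s\le t\le k$, define

$$Q_{s,t}=\prod_{s\le p<t}(1-\mu\gamma_p)_+,\qquad\Delta_{s,t}=\frac{1-Q_{s,t}}\mu .$$

If $Q_{s,t}>0$, then $\Delta_{s,t}=\sum_{s\le p<t}\gamma_pQ_{p+1,t}$. The *run on $F$ from time $s$* means exact gradient descent on $\frac\mu2\|\cdot\|^2+F$ with the steps $\gamma_s,\gamma_{s+1},\dots$

### 5.1 One long step

The next function receives a displacement in one coordinate at time $s$. It uses step $t$ to produce a displacement in a second coordinate.

**Lemma 4.** *Let $s\le t<k$, $b\ge0$ and $R,X>0$ satisfy $R(\Delta_{s,t}+B)\le Q_{s,t}X-b$. There is a convex, 1-smooth function $\Phi(u,z)$ on $\mathbb R^2$ such that:*

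1. *$\nabla\Phi(u,0)=0$ for $u\le b$.*
2. *$\partial_z\Phi\le0$ everywhere, and $\partial_z\Phi=0$ when $z\ge BR$.*
3. *The run on $\Phi$ from $(X,0)$ at time $s$ has $u_p\ge b$ and $z_p\le BR$ for $s\le p\le t$. Moreover, $z_{t+1}\ge\theta\gamma_tR$.*

*Proof.* By the scaling $\Phi\mapsto R^2\Phi(\cdot/R)$, we may assume $R=1$. Let

$$\mathcal K=\{g\in\mathbb R^2:\ g_1^2+(g_2+\eta)^2\le1,\ \ 0\le g_2\le g_1/\eta\},\qquad\Psi(v)=\max_{g\in\mathcal K}\Big(\langle g,v\rangle-\tfrac12\|g\|^2\Big).$$

The function $\Psi$ is convex and 1-smooth, and $g=\nabla\Psi(v)$ is the projection of $v$ onto $\mathcal K$. We use three properties.

- (P1) If $v_2\ge0$ and $v_1\le-v_2/\eta$, then $g=0$. Indeed, $\langle v,\cdot\rangle\le0$ on $\mathcal K$.
- (P2) If $v_2\le0$, then $g_2=0$. Otherwise $(g_1,0)\in\mathcal K$ would be closer to $v$.
- (P3) If $v_1>0$ and $g_2>0$, then $(g_2+\eta)/g_1\le(v_2+\eta)/v_1$. Indeed, the optimality conditions give $(v_1,v_2+\eta)=(1+\nu)(g_1,g_2+\eta)+\nu'(-1/\eta,1)$ with $\nu,\nu'\ge0$.

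For $o\in\mathbb R^2$, consider the run on $\Phi(u,z)=\Psi(u-o_1,o_2-z)$. It satisfies

$$u_{p+1}=(1-\mu\gamma_p)u_p-\gamma_pg_1^p,\qquad z_{p+1}=(1-\mu\gamma_p)z_p+\gamma_pg_2^p,\qquad g^p\in\mathcal K .$$

The map $o\mapsto(u_t-\eta,\ z_t+1-2\eta)$ is continuous and bounded, so it has a fixed point by Brouwer's theorem. Choose this $o$. Since $(\eta,1-2\eta)\in\mathcal K$, we have $g^t=(\eta,1-2\eta)$.

The hypothesis gives $Q_{s,t}>0$, so $0<1-\mu\gamma_p<1$ for $s\le p<t$. Hence $z_p\ge0$ up to time $t$, and

$$u_t\ge Q_{s,t}X-\Delta_{s,t}\ge b+B .$$

Going backward, $u_p\ge u_{p+1}+\gamma_pg_1^p\ge b$. Put $\xi_p=u_p-o_1$ and $\zeta_p=o_2-z_p+\eta$. Then $\xi_t=\eta$, $\zeta_t=1-\eta$, and

$$0<\xi_{p+1}\le\xi_p-\gamma_pg_1^p,\qquad\zeta_{p+1}\ge\zeta_p-\gamma_pg_2^p .$$

Initially $\zeta_s=Z:=o_2+\eta>0$. Suppose $\zeta_p>0$. On $\mathcal K$ we have $g_2\le(1-\eta)(g_2+\eta)$, so (P3) gives $g_2^p\le(1-\eta)g_1^p\zeta_p/\xi_p$. Therefore

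$$\frac{\zeta_{p+1}}{\zeta_p}\ge\eta+(1-\eta)\frac{\xi_{p+1}}{\xi_p}\ge\Big(\frac{\xi_{p+1}}{\xi_p}\Big)^{1-\eta}.\tag{2}$$

By induction $\zeta_p>0$, that is $z_p<Z$, for all $s\le p\le t$.

Let $p\le t$ be the first time with $g_2^p>0$. Then $\zeta_p=Z$, and (P3) gives $\xi_p\le Z/\eta$. Multiplying (2) from $p$ to $t-1$ gives $1\ge Z(\eta^2/Z)^{1-\eta}$. Thus $Z\le\eta^{-2/\eta}\le B$.

Claim 2 now follows from (P2). Claim 1 follows from (P1), because $o_1\ge b+B-\eta\ge b+Z/\eta$ and $0\le o_2\le Z$. Finally, $z_{t+1}\ge\gamma_t(1-2\eta-\mu B)\ge\theta\gamma_t$. □

### 5.2 Chains of long steps

Define nonnegative numbers $J_t$ for $t<k$ and $V_s$ for $s\le k$ by backward recursion, omitting empty maxima:

$$J_t=\max\Big\{\theta\gamma_tQ_{t+1,k},\ \max_{t<t'<k}\frac{\theta\gamma_tQ_{t+1,t'}-B}{\Delta_{t+1,t'}+B}\,J_{t'}\Big\},\tag{3}$$

$$V_s=\max\Big\{Q_{s,k},\ \max_{s\le t<k}\frac{Q_{s,t}}{\Delta_{s,t}+B}\,J_t\Big\}.\tag{4}$$

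Here $V_s$ is the final displacement that our construction obtains from a unit displacement at time $s$. Similarly, $J_t$ is the one it obtains from a unit gradient at step $t$.

**Lemma 5.** *For every $s\le k$ and $X>0$ there is a convex, 2-smooth $F$ with $\nabla F(0)=0$ whose run from $(X,0,\dots,0)$ at time $s$ has norm at least $XV_s$ at time $k$.*

*Proof.* If $V_s=Q_{s,k}$, take $F=0$. Otherwise, follow the maximizers in (4) and (3). This gives times $s\le t_1<\dots<t_m<k$ and positive numbers

$$R_1=\frac{Q_{s,t_1}X}{\Delta_{s,t_1}+B},\qquad R_{j+1}=R_j\,\frac{\theta\gamma_{t_j}Q_{t_j+1,t_{j+1}}-B}{\Delta_{t_j+1,t_{j+1}}+B},$$

such that $XV_s=\theta\gamma_{t_m}R_mQ_{t_m+1,k}$. Put $t_0=s-1$ and $R_0=0$.

Let $F(y_0,\dots,y_m)=\sum_{j=1}^m\Phi_j(y_{j-1},y_j)$. We choose $\Phi_j$ inductively by Lemma 4, for the times $t_{j-1}+1$ and $t_j$, with $R=R_j$ and $b=BR_{j-1}$. Its input is $X$ if $j=1$, and otherwise the output $z_{t_{j-1}+1}\ge\theta\gamma_{t_{j-1}}R_{j-1}$ of the previous stage. The definition of $R_j$ gives the hypothesis of that lemma.

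The terms with even $j$ use disjoint coordinates, as do those with odd $j$. Hence $F$ is 2-smooth. Claim 1 gives $\nabla F(0)=0$.

During the steps $t_{j-1}+1,\dots,t_j$, the pair $(y_{j-1},y_j)$ follows the run on $\Phi_j$. This holds by induction on time:

- Since $y_{j-1}\ge BR_{j-1}$, the term $\Phi_{j-1}$ does not act on $y_{j-1}$.
- Since $y_j\le BR_j$ and all later coordinates are zero, all later terms have zero gradient.

Thus $y_m\ge\theta\gamma_{t_m}R_m$ at time $t_m+1$. Since $\partial_z\Phi_m\le0$ and $Q_{t_m+1,k}>0$, we have $y_m\ge XV_s$ at time $k$. □

## 6 A weighted silver bound

The first inequality underlies the composition rules for step schedules (Zhang and Jiang, 2024; Grimmer et al., 2024). We include a proof.

**Lemma 6.** *If $\alpha\in[0,1]$ and $\beta=\frac{1-\alpha}{1+\alpha}$, then $\alpha^\rho+\beta^\rho\ge1$.*

*Proof.* The map $\alpha\mapsto\beta$ is a decreasing involution with fixed point $\alpha_*=\sqrt2-1$. It therefore suffices to treat $[0,\alpha_*]$, and equality holds at both endpoints.

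The derivative of $\alpha^\rho+\beta^\rho$ has the sign of

$$G=\log\frac{\alpha^{\rho-1}(1+\alpha)}{\beta^{\rho-1}(1+\beta)},\qquad\text{where}\quad(1+\alpha)G'=2\rho-(1-\rho)\Big(\frac1\alpha+\frac1\beta\Big).$$

The last expression increases on $(0,\alpha_*]$, so $G$ first decreases and then increases. Since $G(\alpha_*)=0$, its sign can change only from positive to negative. The minimum of $\alpha^\rho+\beta^\rho$ is therefore at an endpoint. □

In the next definition, the $h_j$ will be long steps and the $d_j$ the gaps between them, listed backward in time.

**Definition 3.** *Consider a list of nonnegative numbers $d_0,h_1,d_1,\dots,h_m,d_m$ with weights $I_0,\dots,I_m>0$. Let $D_{ij}=d_i+h_{i+1}+\dots+h_j+d_j$, with $D_{ii}=d_i$. The list is admissible if*

$$\text{(A)}\quad\frac{d_j}{I_j}\le\frac{D_{ij}}{I_i}\quad(i<j),\qquad\qquad\text{(B)}\quad\frac{\theta h_j}{I_j}\le\frac{d_{j-1}}{I_{j-1}}\quad(j\ge1).$$

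*A pair $i<j$ is tight if (A) is an equality. The total length is $D=D_{0m}$.*

**Lemma 7.** *If an admissible list has $D>0$ and $I_j\le2I_0$ for all $j$, then*

$$\sum_{j=0}^m\min\Big\{\Big(\frac{d_j}D\Big)^a,\ \frac{I_j}{I_0}\Big\}\ge\frac1{12}.$$

*Proof.* Define the cost of a list as $\sum_j\Gamma(d_j,I_j)$, where

$$\Gamma(d,I)=\frac{d^aI}{d^a+I}\le\min\{d^a,I\}.$$

The function $\Gamma$ is nondecreasing in both arguments and concave in $d$.

**Step 1: two gaps.** We show that if $m=1$ and $(0,1)$ is tight, then the cost is at least $\Gamma(D,I_0)$. This is trivial for $D=0$.

Otherwise put $\alpha=d_1/D=I_1/I_0$ and $\beta=\frac{1-\alpha}{1+\alpha}$. By (B), $h_1\le\alpha d_0/\theta$. Together with Bernoulli's inequality, this gives

$$\frac{d_0}D\ge\frac{1-\alpha}{1+\alpha/\theta}\ge\beta^{1/\theta}.$$

Let $A_j=(d_j/D)^a$. Then $A_1\ge\alpha^\rho$ and $A_0\ge\beta^\rho\ge\beta$. From Lemma 6 and from $A_0\ge\beta$, respectively,

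$$1-A_0\le A_1,\qquad1-A_0\le\alpha(1+A_0).\tag{5}$$

With $x=I_0/D^a$, the required inequality is

$$\frac1{1+x}\le\frac{A_0}{A_0+x}+\frac{\alpha A_1}{A_1+\alpha x}.$$

It rearranges to

$$(1-A_0)\Big(\frac{x^2}{A_1}+\frac x\alpha\Big)\le x^2+(1+A_0)x+A_0,$$

which follows from (5).

**Step 2: reduction.** We claim that every admissible list can be replaced, at no greater cost, by an admissible list with $m\le1$. The replacement preserves the total length, the first weight and the last ratio $d_m/I_m$, and it uses only original weights.

We use induction on $m$. Let $m\ge2$. It suffices to obtain a list with fewer gaps and these properties.

- *Case 1: some pair $(i,j)\ne(0,m)$ is tight.* By induction and Step 1, the sublist from $d_i$ to $d_j$ costs at least $\Gamma(D_{ij},I_i)$. Replace it by one gap of length $D_{ij}$ and weight $I_i$. The new gap has the weight of gap $i$ and the ratio of gap $j$, so (A) and (B) still hold.

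- *Case 2: no such pair is tight, and $d_i=0$ for some $i\in\{0,1\}$.* Then (B) gives $h_{i+1}=0$, and strictness for $(i,i+1)$ gives $I_{i+1}>I_i$. Delete $d_i$ and $h_{i+1}$. If $i=0$, also lower the new first weight to $I_0$. Both operations preserve admissibility.

- *Case 3: otherwise.* Multiply $(d_0,h_1)$ by $1+\xi/(d_0+h_1)$ and $(d_1,h_2)$ by $1-\xi/(d_1+h_2)$. This preserves $D$, $d_m$ and (B). All constraints are affine in $\xi$, so the admissible $\xi$ form a compact interval containing $0$. The cost is concave in $\xi$, so one endpoint has no greater cost. At that endpoint, Case 1 or Case 2 applies.

**Step 3: conclusion.** Admissibility is invariant under separate scalings of the lengths and the weights. Normalize $D=I_0=1$ and apply Step 2.

If one gap remains, its cost is $\frac12$. If two remain, (B) gives $h_1\le4d_0$, so $d_0\ge\frac16$ or $d_1\ge\frac16$. In the latter case (A) gives $I_1\ge\frac16$. The cost is thus at least $\Gamma(\frac16,\frac16)\ge\frac1{12}$. □

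## 7 Influence of the small batches

Let $E$ be any set of steps. Later it will consist of the steps with large batches. Define the *influence* of the remaining steps in $[s,e)$ by

$$\mathcal I(s,e)=\sum_{s\le p<e,\ p\notin E}\gamma_pV_{p+1}.$$

Given a reference time $t^*\le k$, define discounted lengths for times up to $t^*$:

$$\ell_p=\frac{Q_{p+1,t^*}-Q_{p,t^*}}\mu\le\gamma_pQ_{p+1,t^*},\qquad\ell(s,t)=\sum_{s\le p<t}\ell_p=Q_{t,t^*}\Delta_{s,t}.$$

For $p<t\le t^*$ with $t<k$, we have

$$\gamma_pV_{p+1}\ge\frac{\ell_p}{\ell(p+1,t)+B}\,J_t,\qquad J_p\ge\frac{\theta\ell_p-B}{\ell(p+1,t)+B}\,J_t.\tag{6}$$

These are trivial when the numerator is not positive. Otherwise $0<Q_{t,t^*}\le1$, and they follow by multiplying the numerators and denominators in (3) and (4) by $Q_{t,t^*}$.

### 7.1 The steps before one long step

**Lemma 8.** *For $\Lambda\ge1$, put $C_\Lambda=2^{17\lceil48\Lambda\rceil}B$. Let $s<e\le t^*$ with $e<k$, and let $K=|E\cap[s,e)|$. Suppose that $J_p\le2J_e$ for $s\le p<e$ and that*

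$$\ell(s,e)\ge C_\Lambda(K+1)^{1/a}.$$

*Then $\mathcal I(s,e)\ge\Lambda J_e$.*

*Proof.* We may assume $J_e>0$. Put $\Theta=B(K+1)^{1/a}$ and $\Xi_p=\ell(p,e)+\Theta$. We first show that, for $s\le s'<e'\le e$,

$$\ell(s',e)\ge2^{14}\,\Xi_{e'}\quad\Longrightarrow\quad\mathcal I(s',e')\ge\frac{J_e}{48}.\tag{7}$$

Let $t_0=e$, and let $t_1>\dots>t_m$ be the elements of $E\cap[s',e')$. These elements divide the other steps of $[s',e')$ into possibly empty groups $0,\dots,m$, numbered backward in time. Let $\ell^{(j)}$ be the discounted length of group $j$, and let $M=\ell(e',e)$. Define

$$d_j=\ell^{(j)}+3B+M\mathbf 1_{j=0},\qquad h_j=(\ell_{t_j}-2B)_+,$$

$$W_j=\max_{i\le j}\frac{J_{t_i}}{D_{ij}},\qquad I_j=d_jW_j .$$

Then $D\ge\ell(s',e)$, $I_0=J_e$ and $J_{t_j}\le I_j\le2I_0$.

If $i\le j$, and $p$ lies in group $j$ or equals $t_{j+1}$, then $\ell(p+1,t_i)+B\le D_{ij}$. So (6) gives

$$\mathcal I(s',e')\ge\sum_j\ell^{(j)}W_j,\qquad J_{t_j}\ge\theta h_jW_{j-1}.$$

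The second inequality implies (B). For (A), let $i<j$ and choose $l\le i$ attaining $W_i$. Since $D_{li},D_{ij}\ge d_i$, we have $D_{lj}=D_{li}+D_{ij}-d_i\le D_{li}D_{ij}/d_i$. Hence

$$\frac{I_i}{D_{ij}}\le\frac{J_{t_l}}{D_{lj}}\le W_j=\frac{I_j}{d_j}.$$

The list is therefore admissible.

If $\ell^{(j)}\ge d_j/2$, then $I_j\le2\ell^{(j)}W_j$. Otherwise $d_j\le6B+2M\mathbf 1_{j=0}$. Lemma 7 yields

$$\frac1{12}\le\frac{2\,\mathcal I(s',e')}{J_e}+\Big(\frac{6\Theta}D\Big)^a+\Big(\frac{2M}D\Big)^a .$$

Since $a\ge\frac12$ and $D\ge2^{14}(M+\Theta)$, each of the last two terms is at most $\frac1{48}$. This proves (7).

We now apply (7) on successive scales. By (6) and $J_p\le2J_e$, we have $\ell_p\le4\ell(p+1,e)+6B$. Thus $\Xi_p\le7\,\Xi_{p+1}$.

Start with $e'=e$, where $\Xi_e=\Theta$. Choose the largest $s'$ satisfying the hypothesis of (7). Then $\Xi_{s'}\le7(2^{14}+1)\Xi_{e'}\le2^{17}\Xi_{e'}$. Replace $e'$ by $s'$ and repeat. Since $\ell(s,e)\ge2^{17\lceil48\Lambda\rceil}\Theta$, this produces $\lceil48\Lambda\rceil$ disjoint intervals inside $[s,e)$. Summing (7) over them proves the lemma. □

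### 7.2 The whole schedule

**Proposition 9.** *Let $\Lambda=48/\eta$. Suppose that*

$$V_0\le\eta\qquad\text{and}\qquad C_\Lambda(2|E|+1)^{1/a}\le\frac\eta{48\mu}.\tag{8}$$

*Then $\mathcal I(0,k)\ge(1-10\eta)/\mu$.*

*Proof.* **Case 1: some $J_t$ exceeds $\eta/\mu$.** Let $e$ be the first such step, and take $t^*=e$. By (4) and $V_0\le\eta$,

$$\frac1\mu-\Delta_{0,e}=\frac{Q_{0,e}}\mu\le\Delta_{0,e}+B .$$

Hence $\ell(0,e)=\Delta_{0,e}\ge\frac1{4\mu}$. Lemma 8 gives $\mathcal I(0,e)\ge\Lambda J_e\ge1/\mu$.

**Case 2: every $J_t$ is at most $\eta/\mu$.** Take $t^*=k$. By (3) and (4),

$$\gamma_tV_{t+1}\ge\ell_t,\qquad\ell_t\le2J_t\le\frac{2\eta}\mu,\qquad\ell(0,k)\ge\frac{1-\eta}\mu .$$

Represent step $t$ by the interval $[\pi_t,\pi_{t+1}]$, where $\pi_t=\ell(0,t)$. Let $E'$ consist of the $t\in E$ with $\pi_t\ge6\eta/\mu$ and $\ell_t>0$. The steps in $E\setminus E'$ have total length at most $8\eta/\mu$. If those in $E'$ have total length at most $\eta/\mu$, the conclusion follows from $\gamma_tV_{t+1}\ge\ell_t$. Assume that their total length is larger.

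For a step $e$ with $J_e>0$, let $s_e$ be the largest $s$ with $\ell(s,e)\ge J_e$, or $0$ if there is none. Call $[s_e,e)$ the *window* of $e$. Call $e$ a *peak* if $J_p\le2J_e$ throughout its window.

If $e$ is not a peak, move to a step $p$ in its window with $J_p>2J_e$. This move covers a distance

$$\pi_e-\pi_p\le J_e+\ell_p\le\tfrac52J_p .$$

Starting from $t\in E'$, these moves end at a peak $e$. Since $J$ more than doubles with each move, $\pi_t-\pi_e\le5J_e$. Thus $\pi_e\ge J_e$, so the window of $e$ has length at least $J_e$. Also, step $t$ lies inside

$$\Omega_e=[\pi_e-J_e,\ \pi_e+7J_e].$$

We obtain at most $|E|$ peaks whose intervals $\Omega_e$ cover a set of measure at least $\eta/\mu$. By the finite Vitali covering lemma, a disjoint subfamily has at least one third of this measure. For that subfamily,

$$\sum_eJ_e\ge\frac\eta{24\mu}.$$

Its windows are disjoint. Indeed, for selected peaks $e<e'$ we have $\ell(e,e')>J_{e'}$, so $s_{e'}\ge e$.

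Let $K_e$ be the number of elements of $E$ in the window of $e$. Then $\sum_e(K_e+1)\le2|E|$. The selected peaks with $J_e<C_\Lambda(K_e+1)^{1/a}$ therefore contribute at most

$$C_\Lambda(2|E|)^{1/a}\le\frac\eta{48\mu}$$

to $\sum_eJ_e$. Lemma 8 applies to all the other selected peaks. Summing over their windows gives $\mathcal I(0,k)\ge\Lambda\eta/(48\mu)=1/\mu$. □

## 8 Proof of the lower bound

*Proof of Theorem 2.* Take $\eta=\delta/22$ and $E=\{t:\tau_t>\eta n\}$. By (1), $|E|\le\kappa^{\rho-\delta}/\eta$. Recall that $a>\max\{\rho-\delta,0\}$ and $\mu=3/\kappa$. So for large enough $C_\delta$, we have $\mu B\le\eta$, $r_0\eta^2\ge\epsilon$, and the second condition in (8).

Suppose first that $V_0>\eta$. Apply Lemma 5 with $s=0$ and $X=\sqrt{r_0}$, and let every $f_i$ equal $\frac\mu2\|\cdot\|^2+F$. The minimizer is $0$, and the final error is at least $r_0V_0^2>\epsilon$.

Suppose now that $V_0\le\eta$, so that Proposition 9 applies.

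**The objective.** For each $t\notin E$, let $F_t$ be the function of Lemma 5 for time $t+1$ and displacement

$$X_t=\gamma_t\sqrt{\bar h}\,\Big(\frac1{\tau_t}-\frac1n\Big).$$

Introduce a block of variables $\mathbf y^{t,i}$, with first coordinate $u^{t,i}$, for each $t\notin E$ and $i\in[n]$. Add one scalar variable $w$, and set

$$f=\frac\lambda2w^2+\sum_{t\notin E}\sum_{i=1}^n\Big(\frac\mu2\|\mathbf y^{t,i}\|^2+F_t(\mathbf y^{t,i})\Big).$$

Choose $\lambda\in[\mu,3]$ so that the numbers $w_t=\sqrt{r_0}\prod_{p<t}(1-\lambda\gamma_p)$ are distinct. They are polynomials in $\lambda$ of different degrees, so only finitely many choices fail. The function $f$ satisfies Assumption 1 and has minimizer $0$. Start at $w=\sqrt{r_0}$ with all blocks zero.

**The components.** Choose smooth bump functions $\chi_t:\mathbb R\to[0,1]$, $0\le t<k$, with disjoint compact supports and $\chi_t(w_t)=1$. Let $\phi(u)=\varsigma\sin(u/\varsigma)$ for some $\varsigma>0$, and set

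$$f_i=f-\sqrt{\bar h}\,\psi_i,\qquad\psi_i=\sum_{t\notin E}\chi_t(w)\Big(\phi(u^{t,i})-\frac1n\sum_{l=1}^n\phi(u^{t,l})\Big).$$

These components average to $f$. At any point at most one $\chi_t$ is active, so

$$\|\nabla\psi_i\|^2\le1-\frac1n+4\varsigma^2\max_t\|\chi_t'\|_\infty^2 .$$

This is at most $1$ for small $\varsigma$, which gives Assumption 2.

**The trajectory.** We show by induction that at time $t$ we have $w=w_t$, and that all blocks with time index at least $t$ are zero. At such a point only the term of $\psi_i$ with index $t$ can be active. Its $w$-derivative vanishes because $\phi(0)=0$. So $w$ moves to $w_{t+1}$, and all blocks with other time indices take an exact gradient step. In particular, the later blocks remain zero.

If $t\notin E$, then

$$\frac{\partial\psi_i}{\partial u^{t,l}}=\mathbf 1_{l=i}-\frac1n .$$

Step $t$ therefore moves $\mathbf y^{t,l}$ to $(X_t,0,\dots,0)$ for each of the $\tau_t$ indices $l\in S_t$. From then on, these blocks follow the run of Lemma 5.

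For every realization of the batches, it follows that

$$\begin{aligned}\|\mathbf x_k\|^2&\ge\sum_{t\notin E}\tau_tX_t^2V_{t+1}^2\ \ge\ (1-\eta)^2\bar h\sum_{t\notin E}\frac{(\gamma_tV_{t+1})^2}{\tau_t}\\&\ge(1-\eta)^2\bar h\,\frac{\mathcal I(0,k)^2}T\ \ge\ (1-22\eta)\frac{\bar h}{\mu^2T}\ >\ \epsilon .\end{aligned}$$

The last three inequalities use Cauchy–Schwarz, Proposition 9 and (1), respectively. □

## 9 Conclusion

We studied predetermined schedules for SGD under smoothness, strong convexity and bounded variance. For large condition numbers and error reductions, when noise dominates, batch size control has asymptotically no worst-case advantage in total complexity until the budget approaches $\kappa^\rho$ passes. In that range, an $O(N)$ guarantee such as that of Harshvardhan (2021) can be improved only in its constant, and the best constant is one. Beyond that range, full-batch silver steps are optimal up to a factor $\kappa^{o(1)}\log(r_0/\epsilon)$.

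Several questions remain open. Our hard components are not convex, and their smoothness constants are not bounded in terms of $L$. We have not proved the bound under the convex-component assumption of Harshvardhan (2021). The theorem also does not cover averaged outputs, negative or randomized steps, or schedules driven by observed gradients. Finally, the constant $C_\delta$ from our proof is very large, and we do not know whether the factor $\kappa^{-\delta}$ can be removed.

## References

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

L. Bai and B. Zhou. A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization. arXiv:2612.38556, 2026.

M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34(3):A1380–A1405, 2012.

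R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik. SGD: General analysis and improved rates. In *ICML*, 2019.

B. Grimmer and Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

B. Grimmer, K. Shu, and A. L. Wang. Composing optimized stepsize schedules for gradient descent. Preprint, 2024.

Harshvardhan. Adaptive batch sizes for SGD. Report, January 2021.

Ma and Chen. A lower bound for stepsize-based acceleration of gradient descent. Preprint, 2026. Cited from memory, for attribution only.

Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady Akademii Nauk SSSR*, 269:543–547, 1983.

P. H. Nguyen, L. M. Nguyen, and M. van Dijk. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. In *NeurIPS*, 2019.

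Ye and Liu. Silver rate is (almost) optimal for gradient descent. Preprint, 2026. Cited from memory, for attribution only.

Z. Zhang and R. Jiang. Accelerated gradient descent by concatenation of stepsize schedules. Preprint, 2024.
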